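# Exact Optimism and Minimax Regret of Kaplan–Meier Search over Linear Angle-based Regimes in Randomized Trials with Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) can be estimated from censored data by maximizing a weighted Kaplan–Meier estimator over the rules of all stages at once. We ask how much of the survival reported for the fitted regime is created by the search. We consider linear angle-based rules with $D$ coefficients in total, event times on a grid, and independent censoring. The trial randomizes $n$ patients uniformly among $K$ treatments at each of $M$ stages, with $K$ fixed and $M\to\infty$.

If $nK^{-M}\gg D\log M$, the estimation error is at most $\sqrt{2D\log M}$ Greenwood standard errors plus a small remainder. This holds for any covariate distribution, simultaneously over regimes with survival bounded away from zero. For rules that use the covariate history, the multiplier is attained under Gaussian covariates and no treatment effect. For the same rules and sample sizes, we find the minimax regret with its exact leading constant and show that the Kaplan–Meier search attains it. If $nK^{-M}$ is proportional to $D\log M$, we find the limit of the maximized last Kaplan–Meier factor in the Gaussian no-effect model, which has a phase transition.

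## 1 Introduction

Managing a chronic disease requires repeated treatment choices, each informed by the course of the disease so far. A dynamic treatment regime (DTR) specifies these choices through one decision rule per stage (Murphy, 2003). When the outcome is a survival time, a natural target is the regime with the largest probability of survival beyond a given time.

Value search estimates this probability for every regime in a class and selects the largest estimate (Zhang et al., 2013). Jiang et al. (2017) used a weighted Kaplan–Meier (KM) estimator for this purpose. Xue et al. (2022) allowed any number of stages and treatments. They coded the treatments as vertices of a simplex, following Zhang and Liu (2014), and fitted all stages jointly through a smoothed KM criterion. However, the KM estimator counts a death only if the patient has followed the regime up to that time. A search can therefore raise the estimate by disagreeing, at any one stage, with the treatments of patients who died. A related effect is called propensity overfitting (Swaminathan and Joachims, 2015).

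Existing theory bounds this effect without determining its size. Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) gave single-stage regret bounds of the optimal order in $n$. The closest multistage results are those of Sakaguchi (2021, 2024), who obtained the minimax rate $n^{-1/2}$ for a fixed number of stages, without matching constants.

In learning theory, the VC dimension of an $M$-fold intersection of half-spaces carries a factor $\log M$. Blumer et al. (1989) proved the upper bound, and Csikós et al. (2018) showed on specially constructed points that its order is sharp. A similar logarithm occurs in the capacity bound of Mitchison and Durbin (1989) and the replica calculation of Barkai et al. (1990). These results do not give the optimism of a treatment search, in which only an exponentially small fraction of patients follow any one regime.

We determine this optimism for uniformly randomized trials as the number of stages $M$ grows. The idea is that two regimes share most of their followers only if their rules disagree with probability of order $1/M$ per stage. Each of the $D$ coefficients therefore has about $M$ distinguishable values. The search behaves like a choice among $M^D$ unrelated regimes, as in the random energy model of Derrida (1981).

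We make three contributions, under the conditions in Section 4. First, we show that $\sqrt{2D\log M}$ is a simultaneous multiplier for the Greenwood standard error, and that it is attained for Gaussian covariates with no treatment effect. Second, we obtain the exact leading term of the minimax regret over all estimators, and show that the unsmoothed KM search attains it. We know of no earlier sharp constant for multistage value search. Third, in the Gaussian no-effect model, we locate the sample size below which the search can drive the last KM factor to one. This is an analogue of the separation thresholds of Cover (1965) and Candès and Sur (2020).

Section 2 describes the trial and Section 3 the search. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary material that follows the references.

## 2 Background and notations

There are $M$ stages with $K\ge2$ treatments each. Covariates $X_m\in\mathbb R^p$ are recorded before the treatment $A_m$. Let $\tilde X_m=(X_1,\dots,X_m)$ and $H_m=(\tilde X_m,A_1,\dots,A_{m-1})$. Deaths up to the target time $t_g$ occur on a grid $t_1<\dots<t_g$. Let $m(s)\ge1$ be the number of treatments scheduled before $t_s$, with $m(g)=M$.

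A patient is described by a vector $\omega$ containing the censoring time $C$, the potential covariates $X_m(a_1,\dots,a_{m-1})$, and the potential survival times $T(a)$ for $a\in\{1,\dots,K\}^M$. The event $\{T(a)\le t_s\}$ depends on $a$ only through its first $m(s)$ entries.

We assume throughout that $C$ is independent of the rest of $\omega$, and that $A=(A_1,\dots,A_M)$ is uniform and independent of $\omega$. For $n$ independent patients, we observe $Y=T(A)\wedge C$, $\Delta=I\{T(A)\le C\}$, and the history up to $Y$. Covariates and treatments after $Y$ are defined for convenience and are not observed. Write $G_s=P(C\ge t_s)$ and $G=G_g$.

A regime $d=(d_1,\dots,d_M)$ assigns a treatment *path* $a^d(\omega)$ to each patient. The patient *follows $d$ through stage $m$* if $A$ and $a^d$ have the same first $m$ entries. Given $\omega$, this has probability $K^{-m}$. The expected numbers of followers are thus
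$$L_m=nK^{-m},\qquad L=L_M .$$
Define the survival probabilities and hazards under $d$ by
$$S_s^d=P\{T(a^d)>t_s\},\qquad S_0^d=1,\qquad S^d=S^d_g,\qquad h_s^d=1-S_s^d/S_{s-1}^d .$$
We measure the distance between regimes by $\rho(d,d')=P(a^d\ne a^{d'})$.

## 3 Kaplan–Meier search over angle-based regimes

### 3.1 Linear multicategory rules

Let $V_1,\dots,V_K$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{K-1}$. Let $Z_m\in\mathbb R^{p_m}$, with $p_m\ge1$, be a known function of $H_m$. The class $\mathcal D$ consists of the regimes
$$d_m(H_m)=\operatorname*{argmax}_{a}\ \langle V_a,\Theta_mZ_m\rangle,\qquad \Theta_m\in\mathbb R^{(K-1)\times p_m},$$
with ties resolved in favor of the smallest index. Put
$$D_m=(K-1)p_m,\qquad D=\sum_{m=1}^M D_m,\qquad \kappa=D\log M,\qquad \varepsilon=\sqrt{\kappa/L}.$$

### 3.2 The survival estimator and its variance

Among patients who follow $d$ through stage $m(s)$, let $R_s^d$ count those with $Y\ge t_s$, and let $N_s^d$ count those with $Y=t_s$ and $\Delta=1$. The inverse probability weights of these patients all equal $K^{m(s)}$. The weighted KM estimator of Xue et al. (2022) is therefore
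$$\bar S^d=\bar S^d_g,\qquad \bar S_u^d=\prod_{s\le u}\left(1-\frac{N_s^d}{R_s^d}\right),$$
with $0/0=0$. The *KM search* returns any maximizer $\hat d$ of $\bar S^d$ over $\mathcal D$.

For a fixed regime with $S^d>0$, the Greenwood variance is
$$\sigma^2(d)=(S^d)^2\sum_{s=1}^g\frac{h_s^d}{L_{m(s)}G_sS_s^d}\ \le\ \frac{S^d(1-S^d)}{GL}.\tag{3.1}$$
The inequality holds because $h^d_s/S^d_s=1/S^d_s-1/S^d_{s-1}$.

## 4 Theory

We consider sequences of problems indexed by $n$. The dimensions, the grid and the law of $\omega$ may all vary with $n$.

**Condition 1.** The number $K$ is fixed, $M\to\infty$, $\log g=o(\kappa)$, and $G$ is bounded away from zero.

**Condition 2.** We have $p\ge K-1$, each $Z_m$ contains $\tilde X_m$ as a subvector, and $\sum_m p_m=\{1+o(1)\}\sum_m mp$.

Condition 1 permits very fine grids, since $\kappa\ge M\log M$. Condition 2 is needed only for lower bounds. It holds for $Z_m=\tilde X_m$, with or without an intercept, for any $p\ge K-1$. It also holds for $Z_m=H_m$ if $p\to\infty$.

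We call a trial *Gaussian* if $X_1,\dots,X_M$ are independent $N(0,I_p)$ vectors unaffected by treatment. We call it *null* if $T(a)$ does not depend on $a$. The covariates of a null trial may still be prognostic. In a null trial, $S^d=S$ and $\sigma(d)=\sigma$ do not depend on $d$.

**Theorem 1.** *Suppose that Condition 1 holds and $\kappa/L\to0$. Fix $c\in(0,1)$.*

*(a) Uniformly over $d\in\mathcal D$ with $S^d\ge c$,*
$$|\bar S^d-S^d|\le\sqrt{2D\log M}\ \sigma(d)+o_p(\varepsilon).$$

*(b) If Condition 2 also holds, and the trial is Gaussian and null with $S\ge c$, then*
$$\max_{d\in\mathcal D}\bar S^d-S=\sqrt{2D\log M}\ \sigma+o_p(\varepsilon).$$

The remainder is negligible relative to the main term whenever the probability of death in the last stage is bounded away from zero. Part (a) covers every data-dependent choice among these regimes, including one made by a smoothed criterion and cross-validation. Part (b) shows that a multiplier of order $\sqrt D$, which parameter counting would suggest, is too small.

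**Theorem 2.** *Suppose that Condition 1 holds and $\kappa/L\to0$. Fix $S^*,\eta\in(0,1)$, and let*
$$r_n=\left\{\frac{2S^*(1-S^*)\,K^M\,D\log M}{nG}\right\}^{1/2}.$$

*(a) For every sequence of trials with $\sup_{d\in\mathcal D}S^d=S^*$, the KM search satisfies*
$$P\{S^*-S^{\hat d}\le(1+\eta)r_n\}\to1 .$$

*(b) Suppose that Condition 2 also holds. Let $\check d$ be any estimated regime, not necessarily in $\mathcal D$. There are Gaussian trials with the given censoring law in which a member of $\mathcal D$ is optimal among all regimes, its survival probability is $S^*$, and*
$$P\{S^*-S^{\check d}\ge(1-\eta)r_n\}\to1 .$$

Theorem 2 identifies $r_n$ as the minimax regret in probability, including the constant. The lower bound holds even when the covariate and censoring laws are known. Thus smoothing, penalization and augmentation cannot improve the leading worst-case term of the KM search.

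The last result concerns smaller trials, in which the optimism does not vanish. Let $\bar q^d=1-N_g^d/R_g^d$ be the last KM factor. It equals $\bar S^d$ if no deaths occur before $t_g$.

**Theorem 3.** *Under Conditions 1 and 2, consider Gaussian null trials with $S$ bounded away from zero and with $q=1-h_g\in(0,1)$ fixed. Let $\mu=L\,P(Y\ge t_g)$ be the expected size of the last risk set, and suppose that $\mu/(D\log M)\to\alpha\in(0,\infty)$. Define*
$$\mathcal I(x)=1-\left(\frac qx\right)^x\left(\frac{1-q}{1-x}\right)^{1-x},\qquad q\le x<1.$$
*Then $\max_{d\in\mathcal D}\bar q^d\to q_\alpha$ in probability. Here $q_\alpha=1$ if $\alpha(1-q)\le1$. Otherwise $q_\alpha$ is the unique solution of $\alpha\mathcal I(x)=1$ in $(q,1)$.*

The transition occurs when a fixed regime has $D\log M$ expected observed deaths among its followers at $t_g$. For example, if $q=1/2$, the limit is $1$ for $\alpha\le2$ and about $0.86$ for $\alpha=4$. The effect does not depend on empty risk sets: the proof exceeds every $x<q_\alpha$ with a risk set of order $\mu$.

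## 5 Discussion

In the setting studied here, the size of a trial should be judged by comparing the number of followers $nK^{-M}$ with $D\log M$. This comparison governs the simultaneous error bound, the minimax regret and the collapse of the last KM factor.

The results have several limits. They are asymptotic in $M$, and the upper bounds contain relative terms of order $\log\log M/\log M$, so the constants are only a guide for a handful of stages. We do not address how to compute the exact maximizer. The linear smoothed estimator of Xue et al. (2022) is covered by Theorems 1(a) and 2(b), but we do not show that it attains $r_n$.

It would be useful to treat history-dependent randomization and a growing number of treatments. It also remains open whether the maximum in Theorem 3 is exactly one, with a nonempty risk set, below the threshold.

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

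Barkai, E., Hansel, D. and Kanter, I. (1990). Statistical mechanics of a multilayered neural network. *Phys. Rev. Lett.* 65, 2312–2315.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Csikós, M., Kupavskii, A. and Mustafa, N. H. (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* 81, 171–175.

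Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18, 1501–1555.

Jiang, R., Lu, W., Song, R. and Davidian, M. (2017). On estimation of optimal treatment regimes for maximizing $t$-year survival probability. *J. R. Statist. Soc. B* 79, 1165–1185.

Kearns, M., Mansour, Y. and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *Adv. Neural Inf. Process. Syst.* 12.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 1060–1077.

Mitchison, G. J. and Durbin, R. M. (1989). Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.* 60, 345–365.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Statist. Soc. B* 65, 331–355.

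Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Swaminathan, A. and Joachims, T. (2015). The self-normalized estimator for counterfactual learning. *Adv. Neural Inf. Process. Syst.* 28.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

Xue, F., Zhang, Y., Zhou, W., Fu, H. and Qu, A. (2022). Multicategory angle-based learning for estimating optimal dynamic treatment regimes with censored data. *J. Amer. Statist. Assoc.* 117, 1438–1451. arXiv:2001.04629.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika* 100, 681–694.

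Zhang, C. and Liu, Y. (2014). Multicategory angle-based large-margin classification. *Biometrika* 101, 625–640.

Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Oper. Res.* 71, 148–183.

## Supplementary material

Condition 1 is assumed throughout, and inequalities are asserted for large $n$. Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$ or on the auxiliary parameters $\eta,\delta,\Lambda$. "With high probability" means with probability tending to one.

We use Bernstein's inequality *at level $y$* in the following form. A sum of independent centered variables bounded by $b$, with total variance $v$, exceeds $\sqrt{2vy}+by$ in absolute value with probability at most $2e^{-y}$.

### S.1 Reduction to finitely many regimes

The first lemma applies the double-sampling idea of Vapnik and Chervonenkis (1971) to whole vectors $\omega$, which correspond to the trajectory trees of Kearns et al. (1999).

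Draw $k\ge D$ auxiliary copies of $\omega$, independently of the data. Partition $\mathcal D$ into *cells* according to the paths assigned to these copies. Put
$$\phi(k)=D\log(2eK^2Mk/D).$$
If $k$ is of the same order as $\kappa$, then $\phi(k)=\{1+o(1)\}\kappa$.

**Lemma 1.** *Let $1\le x\le k$ be an integer, and let $0\le m\le M$.*

*(i) There are at most $e^{\phi(k)}$ cells.*

*(ii) Except with probability $(L_m/k)^xe^{2\phi(k)}$, for all $d,d'$ in a common cell, fewer than $x$ patients both follow $d$ through stage $m$ and have $a^d\ne a^{d'}$.*

*(iii) Except with probability $2^{1-x}e^{2\phi(k)}$, every cell has $\rho$-diameter at most $4x/k$.*

*Proof.* Take a pool of at most $2k$ vectors $\omega$, and call the list of their paths under a regime a *pattern*. Once the decisions before stage $m$ are fixed, so are the vectors $Z_m$. The decisions at stage $m$ are then determined by the signs of at most $N=kK^2$ linear forms in $\Theta_m$.

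An arrangement of $N$ hyperplanes in $\mathbb R^{D_m}$ has at most $\sum_{j\le D_m}2^j\binom Nj\le(2eN/D_m)^{D_m}$ faces. Multiply over the stages and use $\sum_mD_m\log(D/D_m)\le D\log M$. This gives at most $e^{\phi(k)}$ patterns and proves (i).

For (ii), fix a set $J$ of $x$ patients and pool them with the auxiliary copies. If $J$ witnesses a failure, two patterns differ exactly on $J$, and all patients in $J$ follow the first pattern through stage $m$. By exchangeability, the expected number of ordered pairs of patterns that differ exactly on $J$ is at most $e^{2\phi(k)}/\binom{k+x}{x}$. Given the pool, the treatments match a specified pattern with probability $K^{-mx}$. Sum over $J$ and use $\binom nx/\binom{k+x}x\le(n/k)^x$.

For (iii), apply (ii) with $m=0$ to a fresh sample of $\lfloor k/2\rfloor$ patients. If $\rho(d,d')>4x/k$, the number of these patients with $a^d\ne a^{d'}$ is binomial with mean at least $x$. It is therefore at least $x$ with probability at least $1/2$. ∎

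A *stage-$m$ count* $U^d$ is either $R_s^d$ with $m(s)=m$, or the sum of $N_s^d$ over an interval of such indices. There are at most $2g^2$ counts in all. Write $\dot U^d=U^d-EU^d$.

**Lemma 2.** *Suppose that $\kappa/L\to0$, and fix $\eta\in(0,1)$. There is a nonrandom set $\mathcal N\subset\mathcal D$ with $\log|\mathcal N|\le\{1+o(1)\}\kappa$, and a nonrandom map $d\mapsto\tilde d\in\mathcal N$ with $\rho(d,\tilde d)\le\eta$, such that the following holds. With high probability, for all $d$, all $m$ and all stage-$m$ counts,*
$$|\dot U^d-\dot U^{\tilde d}|\le\eta\sqrt{L_m\kappa},\qquad|\dot U^d|\lesssim\sqrt{L_m\kappa}.$$

*Proof.* Fix a large $\Lambda$. Let
$$k_j=2^j\lceil\Lambda\kappa\rceil,\qquad \phi_j=\phi(k_j)=\phi_0+jD\log2,\qquad x_j=\lceil5\phi_j\rceil .$$
Then $\phi_j\le(1+j)\phi_0$ and $x_j\le k_j$. The first $k_j$ members of one auxiliary sequence define nested partitions. Let $j_m$ be the least $j$ with $k_j\ge2L_m$.

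Apply Lemma 1(iii) at every level, and Lemma 1(ii) at level $j_m$ for every $m$. The total failure probability is $O(Me^{-\phi_0})=o(1)$. We can therefore fix an auxiliary sequence for which all level-$j$ cells have diameter at most $24\phi_j/k_j$, and the conclusions of (ii) hold with high probability over the data.

Choose a representative of each cell, and let $d^{(j)}$ represent the level-$j$ cell of $d$. Take $\tilde d=d^{(0)}$, and let $\mathcal N$ be the set of level-0 representatives.

For $j\ge1$, there are at most $e^{\phi_j}$ pairs $(d^{(j)},d^{(j-1)})$. A patient contributes differently to their stage-$m$ counts only if the two paths differ and the patient follows one of them through stage $m$. The difference of the counts thus has variance $O(L_m\phi_j/k_j)$. Bernstein's inequality at level $2\phi_j$ gives
$$|\dot U^{d^{(j)}}-\dot U^{d^{(j-1)}}|\lesssim\phi_j\sqrt{L_m/k_j}+\phi_j$$
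for all pairs, counts and levels. The failure probability is at most $4g^2\sum_je^{-\phi_j}=o(1)$.

At $j=j_m$, the counts of $d$ and $d^{(j)}$ differ by at most $2x_j$, by Lemma 1(ii). Their means differ by at most $2L_m\rho(d,d^{(j)})\le24\phi_j$. Summing over $j\le j_m$ gives
$$|\dot U^d-\dot U^{\tilde d}|\lesssim\sqrt{L_m\kappa/\Lambda}+\kappa\log^2(L_m/\kappa).$$
The last term is $o(\sqrt{L_m\kappa})$ uniformly in $m$. A large $\Lambda$ gives the first bound and $\rho(d,\tilde d)\le\eta$. The second bound follows from the first and Bernstein's inequality at level $2\kappa$ on $\mathcal N$. ∎

### S.2 Uniform expansion of the estimator

Let $B_s^d=N_s^d-h_s^dR_s^d$. When $S^d>0$, define
$$w_s^d=\frac{S^d}{S_s^dG_s},\qquad \xi^d=-\sum_{s=1}^g\frac{w_s^dB_s^d}{L_{m(s)}}.$$
The censoring time and the number of stages followed are jointly independent of $T(a^d)$. Hence $ER_s^d=L_{m(s)}G_sS^d_{s-1}$, and the $B_s^d$ are centered and uncorrelated, with variances $L_{m(s)}G_sS_s^dh_s^d$. It follows that $\operatorname{Var}\xi^d=\sigma^2(d)$.

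**Lemma 3.** *Suppose that $\kappa/L\to0$. Fix $c\in(0,1)$ and $0<\eta<c/2$, and use the map of Lemma 2. With high probability, the following hold for all $d\in\mathcal D$.*

*(i) If $S^d<c$, then $\bar S^d\le c+O(\varepsilon)$.*

*(ii) If $S^d\ge c$, then*
$$|\bar S^d-S^d-\xi^d|+|\xi^d-\xi^{\tilde d}|\lesssim\eta\varepsilon,\qquad|\sigma^2(d)-\sigma^2(\tilde d)|\lesssim\eta/L .$$

*Proof.* Let $g(d)$ be the largest $s\le g$ with $S_{s-1}^d\ge c$. The laws of $T(a^d)$ and $T(a^{\tilde d})$ are within $\eta$ in total variation. Thus $S^{\tilde d}_{s-1}\ge c/2$ for $s\le g(d)$, and
$$\sum_{s\le g(d)}(h_s^d+h_s^{\tilde d})\lesssim1,\qquad\sum_{s\le g(d)}|h_s^d-h_s^{\tilde d}|\lesssim\eta.\tag{S.1}$$

*Step 1: weighted sums.* Let $w$ be a sequence supported on $\{s\le g(d):m(s)=m\}$. Let $\|w\|_V$ be its total variation after extension by zero. We claim that, with high probability, for all $d,m,w$,
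$$\Big|\sum_s w_s(B_s^d-B_s^{\tilde d})\Big|\lesssim\eta\|w\|_V\sqrt{L_m\kappa},\tag{S.2}$$
$$\Big|\sum_s w_sB_s^d\Big|\lesssim(\|w\|_\infty+\eta\|w\|_V)\sqrt{L_m\kappa}.\tag{S.3}$$

Since $B_s^d=\dot N_s^d-h_s^d\dot R_s^d$, Lemma 2 and (S.1) give (S.2) when $w$ is the indicator of an interval. For $w\ge0$, write $w_s=\int_0^{\|w\|_\infty}I(w_s>y)\,dy$. The set $\{w>y\}$ consists of $\nu(y)$ intervals, where $\int\nu(y)\,dy\le\|w\|_V$. This proves (S.2), after treating positive and negative parts separately.

Next take $d'\in\mathcal N$ and a union $J$ of at most $\lceil1/\eta\rceil$ intervals of stage $m$, on which $S^{d'}_{s-1}\ge c/2$. The sum $\sum_{s\in J}B_s^{d'}$ has bounded patient contributions and variance $O(L_m)$. There are $e^{o(\kappa)}$ choices of $J$. Bernstein's inequality at level $2\kappa$ therefore bounds all these sums by $O(\sqrt{L_m\kappa})$.

The set $\{w>y\}$ splits into at most $1+\eta\nu(y)$ such unions. Integrating over $y$ gives (S.3) with $B^{\tilde d}$ in place of $B^d$. Adding (S.2) proves the claim.

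*Step 2: the product.* For $u\le g(d)$, telescoping gives the Duhamel identity (Gill and Johansen, 1990):
$$\bar S_u^d-S_u^d=-\sum_{s\le u}\frac{\hat w_sB_s^d}{L_{m(s)}},\qquad\hat w_s=\frac{L_{m(s)}\bar S^d_{s-1}}{R_s^d}\prod_{s<v\le u}(1-h^d_v).$$
By Lemma 2, $R_s^d/L_{m(s)}=G_sS_{s-1}^d+O(\varepsilon)$, which is bounded away from zero. Since $R^d_{s+1}\le R_s^d-N_s^d$, the ratio $\bar S^d_{s-1}/R_s^d$ is nondecreasing. Thus $\hat w$ is bounded and nondecreasing within each stage.

Apply (S.3) stage by stage and use $\sum_m\sqrt{\kappa/L_m}\lesssim\varepsilon$. We obtain $|\bar S_u^d-S_u^d|\lesssim\varepsilon$ for all $u\le g(d)$. If $S^d<c$, then $S^d_{g(d)}<c$ and $\bar S^d\le\bar S^d_{g(d)}$, which proves (i).

If $S^d\ge c$, take $u=g$. Then $\|\hat w-w^d\|_\infty\lesssim\varepsilon$ and $\|w^d-w^{\tilde d}\|_\infty\lesssim\eta$. All three sequences have variation $O(1)$ within each stage. Apply (S.3) to the two differences and (S.2) to $w^{\tilde d}$. This gives the first bound in (ii). The second follows from (3.1) and (S.1). ∎

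Since $\eta$ is arbitrary, Lemma 3 implies
$$\sup_{d\in\mathcal D:\,S^d\ge c}|\bar S^d-S^d-\xi^d|=o_p(\varepsilon).\tag{S.4}$$

### S.3 Many regimes with few common followers

**Lemma 4.** *Assume Condition 2 and a Gaussian trial. Fix $\delta\in(0,1)$, and let $M'=M-\lceil\sqrt M\rceil$. There is a set $\mathcal C\subset\mathcal D$ with $(1-\delta)\kappa\le\log|\mathcal C|\le\kappa$ such that the paths of any two distinct members agree through stage $M'$ with probability at most $\delta$.*

*Proof.* *Step 1: one stage.* Let $\chi(z)=\operatorname{argmax}_a\langle V_a,z\rangle$ and $\zeta\sim N(0,I_{K-1})$. For each $R>0$ there is $c_R>0$ such that
$$P\{\chi(\zeta+y)\ne\chi(\zeta+y')\}\ge c_R\|y-y'\|\quad\text{if }\|y\|,\|y'\|\le R.\tag{S.5}$$
To see this, take $y\neq y'$. Let $a$ maximize and $b$ minimize $\langle V_j,y-y'\rangle$, and put $\tau=\langle V_a-V_b,y-y'\rangle$. As a function of $y-y'$, $\tau$ is a norm.

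The quantities $z_j=\langle V_b-V_j,z\rangle$, $j\ne b$, are linear coordinates on $\mathbb R^{K-1}$. Consider the box on which $0<z_a<\tau$ and all other coordinates lie in $(0,1)$. On this box, $\chi(z)=b$ and $\chi(z+y-y')\ne b$. Its volume is proportional to $\tau$, and the density of $\zeta+y'$ on it is bounded below in terms of $R$ and $K$. This proves (S.5).

*Step 2: a large separated family.* Write $\tilde X_m=(W_m,\zeta_m)$, where $\zeta_m$ consists of the last $K-1$ coordinates of $X_m$. For $m\le M'$, use the rules
$$d_m=\chi(\zeta_m+\Gamma_mW_m),\qquad\|\Gamma_m\|_F\le1,$$
and fix the later rules arbitrarily. The matrix $\Gamma_m$ has $D_m'=(K-1)(mp-K+1)$ entries. Condition 2 gives $\sum_{m\le M'}D_m'=\{1-o(1)\}D$ and $D_m'\le2D/M$.

Let $\beta=\delta/4$ and $r=\Lambda/M$. Call two arrays *separated* if $\|\Gamma_m-\Gamma'_m\|_F>r$ for at least $\beta M$ stages. Under the uniform measure on the product of unit balls, the arrays not separated from a given array have measure at most
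$$2^Mr^{\{1-2\beta-o(1)\}D}.$$
These neighborhoods of a maximal pairwise separated family cover the product. Such a family thus has at least $\exp[\{1-2\beta-o(1)\}\kappa]$ members. Retain a subfamily of the required size.

*Step 3: separated regimes rarely agree.* Fix two separated arrays, and consider the stages with $\|\Gamma_m-\Gamma_m'\|_F>r$. Call such a stage *good* if
$$\|\Gamma_mW_m\|\le R,\qquad\|\Gamma'_mW_m\|\le R,\qquad\|(\Gamma_m-\Gamma'_m)W_m\|\ge r/R.$$
The largest singular value of $\Gamma_m-\Gamma_m'$ is at least $r/\sqrt{K-1}$. By Markov's inequality and the bound on the normal density, the stage fails to be good with probability at most $2/R^2+\sqrt{K-1}/R$. Choose $R$ to make this at most $\delta/4$. By Markov's inequality again, there are at least $\beta M/2$ good stages with probability at least $1-\delta/2$.

Goodness at stage $m$ and all earlier decisions are functions of $W_m$, while $\zeta_m$ is independent of $W_m$. By (S.5), the process
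$$I(\text{agreement through stage }m)\,(1-c_Rr/R)^{-\#\{\text{good stages up to }m\}}$$
is a supermartingale starting at one. The probability of agreement through stage $M'$ is therefore at most $\delta/2+\exp\{-c_R\beta\Lambda/(2R)\}$. This is at most $\delta$ for large $\Lambda$. ∎

The next lemma combines a second moment bound with concentration, a device used by Frieze (1990). Write $O_i=(\omega_i,A_i)$.

**Lemma 5.** *Suppose that $\kappa\lesssim L$ and $\log|\mathcal C|\le\kappa$, and fix $\delta\in(0,1)$. For $d\in\mathcal C$, let $\Psi_d=\sum_i\psi_d(O_i)$, where $E\psi_d=0$, $|\psi_d|\lesssim1/L$ and $\operatorname{Var}\Psi_d\lesssim1/L$. Let $Q_d$ be a law of the sample with density $\ell_d$ relative to the true law. Suppose that, for some nonrandom $z$ and all $d\ne d'$,*
$$Q_d(\Psi_d\ge z,\ \ell_d\le|\mathcal C|)\ge1/2,\qquad\log E\ell_d\ell_{d'}\le O(\delta\kappa).$$
*Then $\max_d\Psi_d\ge z-O(\sqrt\delta\,\varepsilon)$ with high probability.*

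*Proof.* Let $F=\max_d\Psi_d$ and
$$W=|\mathcal C|^{-1}\sum_d\ell_d\,I(\Psi_d\ge z,\ \ell_d\le|\mathcal C|).$$
Then $EW\ge1/2$. Separating diagonal and off-diagonal terms gives $EW^2\le1+e^{O(\delta\kappa)}$. By the Cauchy–Schwarz inequality,
$$P(F\ge z)\ge P(W>0)\ge e^{-O(\delta\kappa)}/8.\tag{S.6}$$

Klein and Rio (2005, Theorems 1.1 and 1.2) show that, if the $\psi_d$ are centered, $|\psi_d|\le b$ and $v=\max_d\operatorname{Var}\Psi_d+2bEF$, then
$$P(|F-EF|\ge y)\le2\exp\{-y^2/(2v+3by)\}.$$
Bernstein's inequality and a union bound give $EF\lesssim\varepsilon+\varepsilon^2\lesssim1$, so $v\lesssim1/L$. Take $y$ to be a sufficiently large constant multiple of $\sqrt\delta\,\varepsilon$. The last probability bound then tends to zero and is smaller than the right side of (S.6). Hence $EF\ge z-y$, and $F\ge z-2y$ with high probability. ∎

### S.4 Proof of Theorem 1

(a) If $d'\in\mathcal N$ and $S^{d'}\ge c/2$, each patient contributes $O(1/L)$ to $\xi^{d'}$. Bernstein's inequality at level $(1+\eta)\kappa$ gives, with high probability,
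$$|\xi^{d'}|\le\sqrt{2(1+\eta)\kappa}\,\sigma(d')+O(\varepsilon^2)$$
for all such $d'$. By Lemma 3(ii) and (3.1),
$$|\bar S^d-S^d|\le\sqrt{2\kappa}\,\sigma(d)+O(\sqrt\eta\,\varepsilon)$$
for all $d$ with $S^d\ge c$. Let $\eta\downarrow0$.

(b) By (a) and (S.4), it suffices to show that $\sup_d\xi^d\ge\sqrt{2\kappa}\,\sigma-o_p(\varepsilon)$. By passing to subsequences, we may assume that $L\sigma^2$ converges. If its limit is zero, then $\sqrt\kappa\,\sigma=o(\varepsilon)$, and a single fixed regime suffices. Suppose that the limit is positive.

Take $\mathcal C$ from Lemma 4 and write $\xi^d=\sum_i\psi_d(O_i)$. Define
$$\theta=(1-\delta)\sqrt{2\kappa}/\sigma,\qquad\ell_d=\prod_i\{1+\theta\psi_d(O_i)\}.$$
Since $\theta|\psi_d|\lesssim\varepsilon\to0$, the function $\ell_d$ is the density of a product law $Q_d$.

Under $Q_d$, the variable $\xi^d$ has mean $\theta\sigma^2$ and variance $O(\sigma^2)$. A Taylor expansion shows that $\log\ell_d$ has mean $\{1+o(1)\}(1-\delta)^2\kappa$ and variance $O(\kappa)$. By Chebyshev's inequality, the first requirement of Lemma 5 holds with $z=(1-2\delta)\sqrt{2\kappa}\,\sigma$.

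For the second requirement, let $\pi_m$ be the probability that the paths of $d\ne d'$ agree through stage $m$. The stage-$m$ part of $\psi_d$ is $O(1/L_m)$, and vanishes unless the patient follows $d$ through that stage. For $m\le m'$, the probability of following one regime through $m$ and the other through $m'$ is $\pi_mK^{-m'}$. Hence
$$nE|\psi_d\psi_{d'}|\lesssim\sum_{m\le m'}\frac{\pi_m}{L_m}=\frac1L\sum_{m=1}^M(M-m+1)K^{m-M}\pi_m\lesssim\frac{\delta+o(1)}L,$$
because $\pi_m\le\delta$ for $m\ge M'$. It follows that
$$\log E\ell_d\ell_{d'}\le n\theta^2E|\psi_d\psi_{d'}|\lesssim\delta\kappa.$$
Apply Lemma 5 and let $\delta\downarrow0$. ∎

### S.5 Proof of Theorem 2

(a) Choose a nonrandom $d^*\in\mathcal D$ with $S^{d^*}\ge S^*-1/L$. We have $\xi^{d^*}=O_p(L^{-1/2})=o_p(\varepsilon)$, so (S.4) gives
$$\bar S^{\hat d}\ge\bar S^{d^*}=S^*+o_p(\varepsilon).$$
By Lemma 3(i) with $c=S^*/2$, we have $S^{\hat d}\ge c$ with high probability. Theorem 1(a) and (3.1) then yield
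$$S^*-S^{\hat d}\le\{2S^{\hat d}(1-S^{\hat d})\kappa/(GL)\}^{1/2}+o_p(\varepsilon).$$
In particular, $S^{\hat d}\to S^*$ in probability. The right side is therefore $\{1+o_p(1)\}r_n$.

(b) Let $\gamma=(1-\eta)r_n$ and $J=\lceil2/\eta\rceil$. Take $\mathcal C$ from Lemma 4 with $\delta<\min(\eta/2,J^{-2})$.

For $d\in\mathcal C$, let $P_d$ be a Gaussian trial with no deaths before $t_g$ and
$$P_d\{T(a)>t_g\mid\tilde X_M\}=S^*-\gamma I(a\ne a^d).$$
The regime $d$ is optimal, and any regime $d'$ has regret $\gamma\rho(d',d)$. The distance $\rho$ is the same in all these trials. Let $P_0$ be the trial in which the displayed probability always equals $S^*-\gamma$.

Let $\ell_d$ be the observed-data likelihood ratio of $P_d$ to $P_0$. Only patients who follow $d$ through stage $M$ and have $C\ge t_g$ contribute to it. Under $P_d$, $\log\ell_d$ has variance $O(L\gamma^2)=O(\kappa)$ and mean
$$\{1+o(1)\}\frac{GL\gamma^2}{2S^*(1-S^*)}=\{1+o(1)\}(1-\eta)^2\kappa.$$
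Hence $P_d\{\ell_d>e^{(1-\eta)\kappa}\}\to0$ uniformly in $d$.

For any regime $d'$, fewer than $J$ members $d$ of $\mathcal C$ satisfy $\rho(d',d)<1-\eta$. Otherwise, $J$ of the events $\{a^{d'}=a^d\}$ would each have probability above $\eta$, with pairwise intersections of probability at most $\delta$. Their union would have probability at least $J\eta-\binom J2\delta>1$.

Changing measure to $P_0$ now gives
$$\frac1{|\mathcal C|}\sum_{d\in\mathcal C}P_d\{\rho(\check d,d)<1-\eta\}\le o(1)+\frac{Je^{(1-\eta)\kappa}}{|\mathcal C|}\to0.$$
Thus, for some $d\in\mathcal C$, the regret under $P_d$ is at least $(1-\eta)^2r_n$ with high probability. Replace $\eta$ by $\eta/2$. ∎

### S.6 Proof of Theorem 3

Here $\mu$, $L$ and $\kappa$ have the same order. The function $-\log(1-\mathcal I)$ is the Bernoulli Kullback–Leibler divergence from $q$. Thus $\mathcal I$ increases strictly from $0$ to $1-q$, and $q_\alpha$ is well defined.

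For $x\in(q,1)$, put
$$u_d(x)=I(A=a^d,\ Y\ge t_g)\{I(T>t_g)-x\}.$$
Its sum over patients is $U_d(x)=R_g^d(\bar q^d-x)$. With $\theta_x=\log[x(1-q)/\{q(1-x)\}]>0$, direct calculation gives
$$Ee^{\theta_xu_d(x)}=1-\mu\mathcal I(x)/n.\tag{S.7}$$

*Upper bound.* Suppose that $q_\alpha<x<1$, so that $\alpha\mathcal I(x)>1$. Fix a large $\Lambda$. Apply Lemma 1(ii) with $m=M$, $k=\lceil\Lambda L\rceil$, and threshold $y=\lceil3\kappa/\log\Lambda\rceil$. Its failure probability is at most $e^{-\kappa+o(\kappa)}$.

Outside that event, $|U_d(x)-U_{d'}(x)|\le2y$ within every cell. If $\bar q^d\ge x$, the representative $d'$ of its cell therefore has $U_{d'}(x)\ge-2y$. Condition on the auxiliary sample and use (S.7), Markov's inequality and Lemma 1(i). Such a representative exists with probability at most
$$\exp[\{1+o(1)\}\kappa+2\theta_xy-\mu\mathcal I(x)].$$
This tends to zero if $\Lambda$ is large enough.

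*Lower bound.* Fix $q<x<x'<q_\alpha$, so that $\alpha\mathcal I(x')<1$. Take $\mathcal C$ from Lemma 4 with $\delta<1-\alpha\mathcal I(x')$. Define the product law $Q_d$ by the density
$$\ell_d=e^{\theta_{x'}U_d(x')}\{1-\mu\mathcal I(x')/n\}^{-n}.$$

Under $Q_d$, a follower at risk at $t_g$ survives with probability $x'$. Thus $U_d(x')$ has mean zero and variance $O(\mu)$. Since $\mu/n\to0$, under $Q_d$ we have
$$\log\ell_d=\mu\mathcal I(x')+o_p(\mu),\qquad R_g^d=\mu\{1-\mathcal I(x')\}+o_p(\mu).$$
Also $1-\mathcal I(x')\ge q$. Therefore, with $Q_d$-probability tending to one, $\ell_d\le|\mathcal C|$ and
$$U_d(x)=U_d(x')+(x'-x)R_g^d\ge(x'-x)q\mu/2.$$

Put $v_d=e^{\theta_{x'}u_d(x')}-1$. This variable is bounded, vanishes unless $A=a^d$, and has a mean of order $K^{-M}$ that does not depend on $d$. For distinct $d,d'\in\mathcal C$, it follows that $\operatorname{Cov}(v_d,v_{d'})\le E|v_dv_{d'}|\lesssim\delta K^{-M}$. Hence
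$$\log E\ell_d\ell_{d'}=n\log\left\{1+\frac{\operatorname{Cov}(v_d,v_{d'})}{(1+Ev_d)^2}\right\}\le O(\delta\kappa).$$

Apply Lemma 5 to $\Psi_d=\{U_d(x)-\mu(q-x)\}/L$. With high probability,
$$\max_{d\in\mathcal C}U_d(x)\ge(x'-x)q\mu/2-O(\sqrt\delta\,\mu).$$
For small $\delta$, the right side is at least $(x'-x)q\mu/4$. Some regime then has $\bar q^d>x$ and $R_g^d\ge(x'-x)q\mu/4$. Letting $x\uparrow q_\alpha$ completes the proof. ∎
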